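# When to Equalize Learning Rates Across Layers: Global Optimality at Every Depth and Horizon in Wide Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a learning-rate budget should be divided among the layers of a wide linear network. Pang et al. (2026) found equal rates to be a local optimum for two trained layers after two gradient steps. We prove that, from orthogonal initialization on whitened data, the gradient-flow loss is strictly Schur-convex in the learning rates for every depth, target and training time. Moving any two rates closer together lowers the loss, so equal rates are the unique global optimum. Under high-dimensional label noise they also give the best early-stopped test loss, with no budget constraint. We then identify the cause. Among independent, rotation-invariant, norm-preserving initializations, equal rates are optimal at all horizons if and only if the hidden layers are asymptotically isometric. Under Gaussian initialization, the best short-horizon allocation instead gives half the budget to each outer layer.

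## 1. Introduction

At initialization, the layers of a well-scaled network contribute equally to the decrease of the loss. To first order, only the sum of their learning rates matters. The division of that sum acts through feature learning, because the growth of one layer enlarges the gradients of the others. Comparing two divisions therefore means comparing two nonlinear trajectories.

Pang et al. (2026) isolated this effect in orthogonally initialized linear networks with two trained layers. They fixed $\eta_1+\eta_2$ and computed the test loss of a signal-only approximation. Equal rates are not a local minimum after one step, but they are after two. Their experiments show a preference for equal rates up to 512 steps, in networks with four and eight layers, under label noise, and under Gaussian initialization. This leaves three questions. Are equal rates globally optimal at every depth and horizon? Is the conclusion an artifact of fixing the sum? Which property of the network is responsible?

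The standard model of initially aligned layers does not settle these questions. Take two scalar layers initialized at $1$, with $\eta_1+\eta_2=1$. Their tangent kernel at output $f$ is $\sqrt{1+4\eta_1\eta_2(f^2-1)}$, so equal rates are the *worst* choice for every target in $(0,1)$. A randomly initialized wide network starts unaligned, and the comparison must include the phase in which alignment develops.

Our contributions are as follows.

- **Global optimality.** From orthogonal initialization, the loss is strictly Schur-convex in the rates at every depth and time (Theorem 5.4). With $N$ gradient steps and width $h$, every optimal allocation is within $O(N^{-1}+h^{-1/2})$ of the equal one (Corollary 5.5).
- **No budget is needed.** Under label noise, equal rates minimize the limiting test loss over all rates and stopping times (Theorem 5.6).
- **Arbitrary covariance at small output scale.** For scalar outputs, equal rates uniquely minimize the length of the initial plateau (Theorem 5.7).
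- **A converse.** Equal rates lose their optimality as soon as one hidden layer has a nonvanishing spread of singular values. Under Gaussian initialization, the optimum lies on the outer layers at short horizons and approaches equality for large targets and long horizons (Theorem 5.9).

All results concern linear networks. Appendix A states their limits.

## 2. Related Work

### 2.1 Choosing Layer-wise Learning Rates

Practical rules set the rates from weight norms (You et al., 2017) or weight spectra (Zhou et al., 2023). The maximal-update parameterization fixes their dependence on width and leaves the constants to be tuned (Yang and Hu, 2021). Zeng et al. (2026) describe problems on which unequal rates help. The closest work is Pang et al. (2026), from which we take the budget formulation and the signal-only dynamics. We know of no earlier global comparison of allocations at arbitrary depth from unaligned weights.

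### 2.2 Balance and Isometry in Linear Networks

Saxe et al. (2014) introduced the decomposition into modes for aligned weights and the notion of dynamical isometry. Pennington et al. (2017) and Hu et al. (2020) studied the advantages of isometry further. Kunin et al. (2024) and Dominé et al. (2025) solve two-layer models with unequal layers, and the former connect balance with rapid feature learning. Chizat et al. (2024) and Bordelon and Pehlevan (2025) derive infinite-width dynamics from random initialization. Lampinen and Ganguli (2019) study early stopping with noisy low-rank teachers. Watanabe et al. (2026) estimate the order of the plateau length.

Our reduction uses the conservation laws of Du et al. (2018) and Arora et al. (2018), and invariant subspaces of the kind found by Yaras et al. (2023). Marcotte et al. (2025) showed that the end-to-end dynamics close under a relaxed balance condition. The new ingredient here is the comparison inequality of Theorem 5.3.

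## 3. Preliminaries and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. An *allocation* is a point of
$$\mathcal A=\{\eta\in[0,\infty)^L:\ \eta_1+\dots+\eta_L=1\}.$$
The equal allocation is $\bar\eta=(1/L,\dots,1/L)$. A *transfer* moves two coordinates closer together and preserves their sum. We write $\zeta\prec\eta$ if $\zeta$ arises from $\eta$ by finitely many transfers and permutations. This is the majorization order (Marshall et al., 2011), and $\bar\eta\prec\eta$ for every $\eta$. A symmetric function is *strictly Schur-convex* if every nontrivial transfer decreases it.

**Network.** For $L\ge2$, the end-to-end matrix is $F=W_1\cdots W_L$. Here $W_1\in\mathbb R^{d\times h}$, $W_L\in\mathbb R^{h\times k}$, and the hidden layers are $h\times h$.

**Definition 3.1 (Orthogonal initialization).** An initialization is *orthogonal* if $W_1W_1^\top=I_d$, $W_L^\top W_L=I_k$, and the hidden layers are orthogonal matrices. It is *random orthogonal* if the layers are also independent and uniformly distributed. It is *centered* if it is orthogonal and $F(0)=0$.

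Random orthogonal initialization has $\mathbb E\|F(0)\|_F^2=dk/h$. For fixed $d$ and $k$, its loss converges to that of a centered initialization as $h\to\infty$ (Appendix D.2).

**Dataset.** Inputs have covariance $\Sigma\succ0$, and labels come from a linear teacher $M\ne0$. The loss is
$$\mathcal L=\tfrac12\|\Sigma^{1/2}(F-M)\|_F^2 .$$
It is both the training and the test loss, except in Theorem 5.6.

**Assumption 3.2.** The matrices $\Sigma$ and $MM^\top$ commute.

This holds for every teacher when the data are whitened; see also Gidel et al. (2019). It gives a singular value decomposition $M=\sum_{i=1}^r s_iu_iv_i^\top$ with $s_i>0$ and $\Sigma u_i=\kappa_iu_i$.

**Training procedure.** All layers are trained simultaneously by
$$\frac{dW_\ell}{dt}=-\eta_\ell\nabla_{W_\ell}\mathcal L .$$
The loss at time $t$ is $\mathcal L_\eta(t)$. Changing the budget, or multiplying all rates by a common schedule, only reparameterizes time. An output multiplier $\gamma$ is equivalent to replacing $M$ by $M/\gamma$ and rescaling time. Statements for all $M$ therefore cover both the lazy and the rich regime.

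## 4. Overview of Main Results: When Equal Rates Are Optimal

**One function controls the loss.** Each mode of the teacher is learned at a speed $\Theta_\eta(f)$ that depends only on the amount $f$ already learned. Every allocation starts at $\Theta_\eta(0)=1$.

**Transfers increase the speed everywhere.** A transfer changes both how fast the weights grow and how well they are aligned at a given output. We bound the second effect by the first and obtain a larger $\Theta_\eta(f)$ at every $f>0$. This pointwise comparison orders entire learning curves.

**The budget has a statistical meaning.** Diffuse noise consists of many weak modes. These remain near $f=0$ and are fitted at a rate equal to the sum of the learning rates. Fixing that sum thus fixes the amount of noise fitted, and equal rates then fit the most signal.

**Isometry is the deciding property.** A non-isometric layer amplifies the interaction between the layers on its two sides. The outer layers enclose the most hidden layers, so they gain the most.

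## 5. Main Results

### 5.1 Reduction to a Speed Function

The *signal flow* is the following system of $2\times2$ matrices:
$$f=(V_1\cdots V_L)_{12},\qquad \frac{dV_\ell}{d\tau}=\eta_\ell\nabla_{V_\ell}f,\qquad V_\ell(0)=I. \tag{1}$$
A dot denotes $d/d\tau$, and $f_\eta(\tau)$ denotes the output. The *speed* $\Theta_\eta(f)$ is the value of $\dot f$ when the output equals $f$.

**Proposition 5.1.** The speed is defined and smooth on $\mathcal A\times[0,\infty)$, and $\Theta_\eta(f)\ge\Theta_\eta(0)=1$. Under Assumption 3.2 and centered initialization, $F(t)=\sum_if_i(t)u_iv_i^\top$, where $0\le f_i(t)<s_i$ and
$$\kappa_it=\int_0^{f_i(t)}\frac{df}{(s_i-f)\,\Theta_\eta(f)} . \tag{2}$$

All layers in (1) are described by two shared spectral variables. Put $P(\xi)=\prod_\ell(1+\eta_\ell\xi)$.

**Lemma 5.2.** For $\tau>0$, the squared singular values of $V_\ell$ are $1+\eta_\ell x$ and $1-\eta_\ell y$. The functions $x,y>0$ do not depend on $\ell$, and both equal $\tau+O(\tau^2)$ near $0$. Set
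$$p=\frac{x}{x+y},\qquad q=\frac{y}{x+y},\qquad A=\sqrt{P(x)},\qquad B=\sqrt{P(-y)} .$$
Then $0<B\le1\le A$, and
$$\dot x=2pA,\qquad \dot y=2qB,\qquad f=pA-qB, \tag{3}$$
$$\frac1y-\frac1x\ge1,\qquad qA\ge pB. \tag{4}$$
Moreover, $x$, $y$ and $f$ depend on $\eta$ only through $P$.

Both statements are proved in Appendix B.

### 5.2 Equalizing Two Rates Increases the Speed

**Theorem 5.3.** For every $L\ge2$ there is a continuous function $c(f)>0$ on $(0,\infty)$ such that, whenever $\zeta\prec\eta$,
$$\Theta_\zeta(f)-\Theta_\eta(f)\ \ge\ c(f)\,\big(\|\eta\|^2-\|\zeta\|^2\big).$$

A nontrivial transfer decreases $\|\eta\|^2$, so it strictly increases the speed at every positive output.

The proof is in Appendix C. After a change of clock, $x$ and $y$ obey separate equations, and an infinitesimal transfer shifts each of them in time. A common shift is beneficial by a concavity inequality. The inequalities (4) control the difference between the two shifts.

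### 5.3 Test Loss as a Function of the Allocation

#### 5.3.1 Orthogonal Initialization

The results of this subsection are proved in Appendix D.

**Theorem 5.4 (Global optimality).** Assume centered initialization and Assumption 3.2. For every $L\ge2$, $M\ne0$ and $t>0$ there is $c>0$ such that
$$\mathcal L_\eta(t)-\mathcal L_\zeta(t)\ \ge\ c\,\big(\|\eta\|^2-\|\zeta\|^2\big)\qquad\text{whenever }\zeta\prec\eta .$$
In particular, $\eta\mapsto\mathcal L_\eta(t)$ is strictly Schur-convex, and
$$\mathcal L_\eta(t)\ \ge\ \mathcal L_{\bar\eta}(t)+c\,\|\eta-\bar\eta\|^2\qquad\text{for all }\eta\in\mathcal A. \tag{5}$$

The learning curve of any other allocation thus lies strictly above that of $\bar\eta$ at all positive times. If some layers must stay frozen, the unique optimum divides the budget equally among the rest.

**Corollary 5.5 (Finite width and finite steps).** Under Assumption 3.2, fix $t>0$. Run $N$ steps of gradient descent with rates $t\eta_\ell/N$ from any orthogonal initialization of width $h\ge d+k$. Every allocation $\eta^*$ that minimizes the final loss satisfies
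$$\|\eta^*-\bar\eta\|\le C\,\big(N^{-1}+\|F(0)\|\big),$$
where $C$ depends only on $t,L,\Sigma,M$. For random orthogonal initialization, $\|F(0)\|\le\sqrt{dk/(\delta h)}$ with probability at least $1-\delta$.

**Label noise.** Now train by least squares on $n$ inputs with empirical covariance $I_d$. Each label coordinate carries independent $\mathcal N(0,\sigma^2)$ noise. The excess test loss is $\frac12\|F-M\|_F^2$.

**Theorem 5.6 (Optimality without a budget).** Assume centered initialization. Let $d,k\to\infty$ with $\sigma^2dk/n\to\nu\in(0,\infty)$, keeping $s_1,\dots,s_r$ fixed. For $\eta\in\mathcal A$, the excess test loss at time $t$ converges in probability to
$$R_\eta(t)=\mathcal L_\eta(t)+\frac\nu2\,(1-e^{-t})^2,$$
where $\mathcal L_\eta$ is the noiseless loss. Over all nonnegative rates and all stopping times, the limiting test loss attains its minimum. It does so only when all rates are equal.

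**Small output scale.** The next result needs neither Assumption 3.2 nor $d\ll h$. Define
$$T_\eta=\int_0^\infty \frac{df}{\Theta_\eta(f)}\in(0,\infty].$$

**Theorem 5.7 (Plateau length).** Let $k=1$ and $d\le h$, and use random orthogonal initialization. Let $\Sigma$ have spectrum in a fixed interval $[\kappa,1]$ with $\kappa>0$. Let $M=s\beta$ with $\|\Sigma\beta\|=1$. As $h,s\to\infty$, the following limits hold in probability.

1. For $\tau<T_\eta$, we have $\big(\mathcal L_\eta(0)-\mathcal L_\eta(\tau/s)\big)/s\to f_\eta(\tau)$. Hence $\mathcal L_\eta(\tau/s)/\mathcal L_\eta(0)\to1$.
2. If at least three rates are positive, then $T_\eta<\infty$, and $\mathcal L_\eta(\tau/s)/\mathcal L_\eta(0)\to0$ for $\tau>T_\eta$.

Every nontrivial transfer strictly increases $f_\eta(\tau)$ for $\tau>0$ and strictly decreases $T_\eta$, wherever these quantities are finite.

The scalar-output networks of Pang et al. correspond to $d=h$, $\Sigma=I$, $s=\sqrt h$ and $\eta_L=0$. For gradient flow, the theorem covers their three-layer model in its signal phase. It also covers its extensions to four and eight layers through the drop of the loss.

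#### 5.3.2 Gaussian and Other Initializations

**Assumption 5.8.** Let $L\ge3$, $d=k=1$, $\Sigma=1$ and $M=s>0$. The initial layers are independent. The law of each is invariant under orthogonal transformations of each adjacent hidden space. Their operator norms are bounded by a constant with probability tending to one. In probability as $h\to\infty$, we have $\|W_1\|,\|W_L\|\to1$ and
$$\tfrac1h\operatorname{tr}W_j^\top W_j\to1,\qquad \tfrac1h\operatorname{tr}(W_j^\top W_j)^2\to1+\omega_j\qquad(1<j<L),$$
for constants $\omega_j$.

Thus $\omega_j\ge0$ is the variance of the squared singular values of layer $j$. Orthogonal layers have $\omega_j=0$, and layers with $\mathcal N(0,1/h)$ entries have $\omega_j=1$. Let $\eta^\circ=(\frac12,0,\dots,0,\frac12)$.

**Theorem 5.9.** Under Assumption 5.8, the following hold.

1. The gap $\mathcal L_{\bar\eta}(t)-\min_{\eta\in\mathcal A}\mathcal L_\eta(t)$ tends to $0$ in probability for every $t>0$ if and only if all $\omega_j$ vanish.
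2. Suppose that all $\omega_j=1$. There are $C,t_0>0$ such that, for each $t\in(0,t_0]$, with probability tending to one every optimal allocation satisfies $\|\eta-\eta^\circ\|^2\le Ct$.
3. With probability tending to one, the initialization has the following property. For every $\varepsilon>0$ there is $s_0$ such that, if $s>s_0$ and $t$ is sufficiently large, every optimal allocation is within $\varepsilon$ of $\bar\eta$.

The proof is in Appendix E. Parts 2 and 3 establish a transition from unequal to equal rates for Gaussian networks of every depth $L\ge3$. Theorem 5.4 shows that wide orthogonal networks have no such transition under gradient flow.

## 6. Examples

We give three exact calculations for one mode of a centered network, with $\Sigma=1$ and target $s$.

**Two layers.** For $L=2$, the signal flow gives $\ddot f=4\eta_1\eta_2f$. Hence $\Theta_\eta(f)=\sqrt{1+4\eta_1\eta_2f^2}$. Unlike the aligned kernel in Section 1, this is maximized by equal rates at every $f>0$.

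**One step.** One gradient step adds a multiple of $\mathbf e_1\mathbf e_2^\top$ to each $V_\ell$. This matrix squares to zero, so the new output depends only on the sum of the rates. Any one-step preference for unequal rates must therefore come from a nonzero initial output.

**Two steps with three layers.** Use the rates $(a,b,c)/s$. Put $m=a+b+c$ and $\varrho=1-m/s$. Multiplying the three updated matrices gives the output
$$(1+\varrho)\Big[m+\varrho\big(m(ab+bc+ca)+abc+a^2bc^2\big)+\varrho^2m^2abc\Big].$$
The term $a^2bc^2$ is not symmetric, so equal rates are not exactly stationary for small nonzero steps. A step-size error in Corollary 5.5 is therefore unavoidable.

## 7. Discussion

**Time-dependent allocations.** Pang et al. propose unequal rates early in training and equal rates later. From orthogonal initialization, no such schedule can shorten the plateau by much.

**Proposition 7.1.** Let $L\ge3$. For every measurable schedule $\eta(\tau)\in\mathcal A$, the signal flow exists for all $\tau<L/(L-2)$. Constant equal rates satisfy $T_{\bar\eta}\le\sqrt e\,L/(L-2)$.

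The possible gain is thus less than a factor of $1.65$ at every depth. The proof is in Appendix D.5.

**The role of initialization.** The Gaussian experiments of Pang et al. train only two layers. Theorem 5.9 shows that Gaussian and orthogonal initialization lead to different prescriptions when three or more layers are trained.

## 8. Conclusion

In wide, orthogonally initialized linear networks on whitened data, equal learning rates are the unique optimal allocation at every depth and horizon. Under diffuse label noise, this conclusion needs no budget constraint. It rests on isometry: once the singular values of a hidden layer spread out, early training benefits from moving budget toward the outer layers.

## References

- Arora, S., Cohen, N., Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- Bordelon, B., Pehlevan, C. (2025). Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. arXiv:2502.02531.
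- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2024). Infinite-width limit of deep linear neural networks. Comm. Pure Appl. Math. 77.
- Collins, B., Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys. 264.
- Dominé, C., et al. (2025). From lazy to rich: exact learning dynamics in deep linear networks. arXiv:2409.14623.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- Gidel, G., Bach, F., Lacoste-Julien, S. (2019). Implicit regularization of discrete gradient dynamics in linear neural networks. NeurIPS.
- Hu, W., Xiao, L., Pennington, J. (2020). Provable benefit of orthogonal initialization in optimizing deep linear networks. arXiv:2001.05992.
- Ji, Z., Telgarsky, M. (2019). Gradient descent aligns the layers of deep linear networks. ICLR.
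- Kunin, D., et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. arXiv:2406.06158.
- Lampinen, A., Ganguli, S. (2019). An analytic theory of generalization dynamics and transfer learning in deep linear networks. ICLR.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Marcotte, S., Peyré, G., Gribonval, R. (2025). Intrinsic training dynamics of deep neural networks. arXiv:2508.07370.
- Marshall, A., Olkin, I., Arnold, B. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.
- Pang, T., Kothapalli, V., Deng, S., Wang, H., Zhou, D., Yang, Y. (2026). Balancing learning rates across layers: exact two-step dynamics and optimal scaling in linear neural networks. arXiv:2606.00340.
- Pennington, J., Schoenholz, S., Ganguli, S. (2017). Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS.
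- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Voiculescu, D. (1991). Limit laws for random matrices and free products. Invent. Math. 104.
- Watanabe, T., Karakida, R., Teramae, J. (2026). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- Yang, G., Hu, E. (2021). Tensor programs IV: feature learning in infinite-width neural networks. ICML.
- Yaras, C., et al. (2023). The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154.
- You, Y., Gitman, I., Ginsburg, B. (2017). Large batch training of convolutional networks. arXiv:1708.03888.
- Zeng, S., Bhatt, S., Ganesh, S. (2026). Rethinking neural network learning rates: a Stackelberg perspective. arXiv:2605.15530.
- Zhou, Y., et al. (2023). Temperature balancing, layer-wise weight analysis, and neural network training. NeurIPS.

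# Appendix

## A. Limitations

The exact comparisons concern gradient flow. Corollary 5.5 treats a fixed horizon with many steps and says nothing about steps near the stability threshold. Noncommuting covariances are treated only for scalar outputs at small output scale. The square two-layer model of Pang et al., with $d=k=h$, is not covered. In part 3 of Theorem 5.9, the thresholds may depend on the initialization, and hence on the width. We report no numerical experiments.

## B. The Signal Flow

Write $a_\ell=(V_1\cdots V_\ell)^\top\mathbf e_1$ and $b_\ell=V_{\ell+1}\cdots V_L\mathbf e_2$ for the forward and backward vectors. Then
$$\dot V_\ell=\eta_\ell a_{\ell-1}b_\ell^\top,\qquad \dot f=\sum_\ell\vartheta_\ell,\qquad \vartheta_\ell=\eta_\ell\|a_{\ell-1}\|^2\|b_\ell\|^2 .$$

### B.1 Proof of Proposition 5.1

The vector field in (1) is polynomial with nonnegative coefficients. All matrix entries are therefore nonnegative and nondecreasing, and $\dot f\ge\dot f(0)=1$. Cauchy–Schwarz gives $\|V_\ell-I\|_F^2\le\eta_\ell\tau f$, so the flow can blow up only if $f\to\infty$. Hence $f$ maps the maximal time interval diffeomorphically onto $[0,\infty)$. Smooth dependence on parameters gives the first claim. The maximal interval has length $T_\eta$.

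For the second claim, change orthonormal bases in the hidden spaces so that the hidden layers start at $I$. Since $F(0)=0$, the $2r$ vectors $W_1(0)^\top u_i$ and $W_L(0)v_i$ are orthonormal. Let $\mathcal E_i$ be the plane spanned by the $i$th pair. Consider the affine space on which the increments of $W_1$, of each hidden layer, and of $W_L$ lie respectively in
$$\textstyle\sum_iu_i\otimes\mathcal E_i,\qquad \sum_i\mathcal E_i\otimes\mathcal E_i,\qquad \sum_i\mathcal E_i\otimes v_i .$$
On this space, $F=\sum_if_iu_iv_i^\top$, where $f_i$ depends only on block $i$. Also $\Sigma(M-F)=\sum_i\kappa_i(s_i-f_i)u_iv_i^\top$. The gradient is therefore tangent to the space.

Block $i$ follows (1) with $d\tau/dt=\kappa_i(s_i-f_i)$; the second row of $V_1$ and the first column of $V_L$ play no role. Thus $df_i/dt=\kappa_i(s_i-f_i)\Theta_\eta(f_i)$, which gives (2). ∎

### B.2 Proof of Lemma 5.2

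**Conservation laws.** For $0\le\ell\le L$, let $X_\ell=\int_0^\tau(a_\ell b_\ell^\top+b_\ell a_\ell^\top)$. Then
$$V_\ell V_\ell^\top=I+\eta_\ell X_{\ell-1},\qquad V_\ell^\top V_\ell=I+\eta_\ell X_\ell,\qquad X_{\ell-1}V_\ell=V_\ell X_\ell . \tag{6}$$
The first two identities follow by differentiation. When $\eta_\ell>0$, the third follows by computing $V_\ell V_\ell^\top V_\ell$ in two ways. When $\eta_\ell=0$, it follows from the definition of $X_\ell$, because $V_\ell$ is constant and orthogonal. In both cases $X_{\ell-1}$ and $X_\ell$ have the same spectrum.

Let $\Pi=V_1\cdots V_L$ and $D=\mathbf e_1\mathbf e_2^\top$. Write $P_{<\ell}$, $P_{\le\ell}$ and $P_{>\ell}$ for the partial products of $P$. By (6), $\Pi\Pi^\top=P(X_0)$ and $X_0\Pi=\Pi X_L$. We also obtain the closed system
$$\dot\Pi=\sum_\ell\eta_\ell P_{<\ell}(X_0)\,D\,P_{>\ell}(X_L),\qquad \dot X_0=D\Pi^\top+\Pi D^\top,\qquad \dot X_L=\Pi^\top D+D^\top\Pi .$$
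Telescoping gives
$$\sum_\ell\eta_\ell P_{<\ell}(\xi_1)P_{>\ell}(\xi_2)=\frac{P(\xi_1)-P(\xi_2)}{\xi_1-\xi_2}.$$
This polynomial depends only on $P$ and is symmetric in $\xi_1,\xi_2$.

**A reflection symmetry.** Let $J$ be the matrix that swaps the two coordinates. Since $JD^\top J=D$, the system and its initial condition are invariant under
$$(\Pi,X_0,X_L)\mapsto(J\Pi^\top J,\ JX_LJ,\ JX_0J).$$
By uniqueness, the solution is fixed by this map. Hence $Z=\Pi J$ is symmetric, commutes with $X=X_0$, and satisfies
$$Z^2=P(X),\qquad \dot X=\mathbf e_1\mathbf e_1^\top Z+Z\mathbf e_1\mathbf e_1^\top .$$
It follows that
$$X=\begin{pmatrix}S&\chi\\ \chi&0\end{pmatrix},\qquad \dot S=2f,\qquad \dot\chi=\Pi_{11}\ge1 .$$

**Diagonalization.** For $\tau>0$, the eigenvalues of $X$ are $x>0>-y$, where $x-y=S$ and $xy=\chi^2$. Near $0$ we have $S\sim\tau^2$ and $\chi=\tau+O(\tau^2)$. This gives the stated expansions of $x$ and $y$.

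The unit eigenvectors are $(\sqrt p,\sqrt q)$ and $(-\sqrt q,\sqrt p)$. Denote the corresponding eigenvalues of $Z$ by $A$ and $-B$. Then $A^2=P(x)$ and $B^2=P(-y)$. Since $Z(0)=J$, we have $A,B\to1$ as $\tau\to0$. Evaluating $\dot X$ on the eigenvectors and using $f=Z_{11}$ gives (3).

Next, $qA-pB=Z_{22}=\Pi_{21}\ge0$. Therefore
$$\frac{d}{d\tau}\Big(\frac1y-\frac1x\Big)=\frac{2(qA-pB)}{xy}\ge0 .$$
Also $1/y-1/x=S/\chi^2\to1$ as $\tau\to0$. This proves (4). In particular $y<1$, so $0<P(-y)\le1$. By continuity, $A$ and $B$ stay positive. ∎

### B.3 A Concavity Inequality

**Lemma B.1.** We have $f\,\partial_f\Theta_\eta\le2\Theta_\eta$.

*Proof.* For $i<j$, let $C_{ij}=V_{i+1}\cdots V_{j-1}$. Since (1) is a gradient flow and $f$ is multilinear,
$$\ddot f=2\nabla^2f[\dot V,\dot V]=4\sum_{i<j}\eta_i\eta_j\|a_{i-1}\|^2\|b_j\|^2\,b_i^\top C_{ij}a_{j-1}. \tag{7}$$
Taking the determinant of $[a_i\ b_i]^\top C_{ij}[a_{j-1}\ b_{j-1}]$ gives
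$$\|a_{j-1}\|^2\|b_i\|^2-f\,b_i^\top C_{ij}a_{j-1}=\det[a_i\ b_i]\,\det C_{ij}\,\det[a_{j-1}\ b_{j-1}].$$

All three factors on the right are positive. Each $V_\ell$ is invertible by Lemma 5.2, so $\det V_\ell>0$ by continuity. Moreover,
$$V_1\cdots V_\ell\,[a_\ell\ b_\ell]=[P_{\le\ell}(X)\mathbf e_1\ \ Z\mathbf e_1].$$
In the eigenbasis of $X$, the determinant of this matrix is $\sqrt{pq}\,\big(BP_{\le\ell}(x)+AP_{\le\ell}(-y)\big)>0$.

Thus $f\ddot f\le4\sum_{i<j}\vartheta_i\vartheta_j\le2\dot f^2$. The claim follows from $\ddot f=\Theta_\eta\,\partial_f\Theta_\eta$. ∎

## C. Proof of Theorem 5.3

The speed is symmetric in $\eta$ by Lemma 5.2, so it suffices to treat one transfer. Fix $i\ne j$, the sum $m=\eta_i+\eta_j>0$, and the other rates. The transfer increases $\pi=\eta_i\eta_j$, and
$$P(\xi)=(1+m\xi+\pi\xi^2)\,Q(\xi),\qquad Q(\xi)=\prod_{\ell\ne i,j}(1+\eta_\ell\xi).$$
We prove that, for $0<\pi<m^2/4$ and at fixed $f>0$,
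$$\partial_\pi\Theta\ \ge\ \frac{2fBy^2}{x+y}. \tag{8}$$
Along a transfer, $d\|\eta\|^2=-2\,d\pi$. Integrating (8) therefore proves the theorem with $c(f)=\min_{\eta\in\mathcal A}fBy^2/(x+y)$. This function is positive and continuous by compactness.

**Step 1: change of clock.** Define $z$ by $dz=2\,d\tau/(x+y)$, with $z-\log\tau\to0$ as $\tau\to0$. Primes denote $d/dz$. By (3), $x'=xA$ and $y'=yB$. Hence
$$z=\log x+\int_0^x\big(P(\xi)^{-1/2}-1\big)\frac{d\xi}\xi=\log y+\int_0^y\big(P(-\xi)^{-1/2}-1\big)\frac{d\xi}\xi .$$
Let
$$\rho(\xi)=\frac{\partial_\pi P}{2P}=\frac{\xi^2}{2(1+\eta_i\xi)(1+\eta_j\xi)},\qquad \rho_+=\rho(x),\qquad\rho_-=\rho(-y).$$
Differentiating the formulas for $z$ with respect to $\pi$, at fixed $z$, gives
$$\partial_\pi x=\alpha_+x',\qquad\partial_\pi y=\alpha_-y',\qquad\alpha_\pm=\int_{-\infty}^z\rho_\pm\,dz .$$
Put $\Delta=\alpha_+-\alpha_-$.

**Step 2: variation of the speed.** Recall that $S=x-y$. We have $f=S'/(x+y)$ and $\Theta=d(f^2)/dS$. Let $\theta=x'/S'>0$. At fixed $z$,
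$$\partial_\pi S=\epsilon S',\qquad \epsilon=\alpha_-+\theta\Delta .$$
Differentiation at fixed $S$ is therefore the operator $\partial_\pi-\epsilon\,\partial_z$. It sends $\log S'$ to $\epsilon'$, and it sends $x+y=S+2y$ to $-2\theta\Delta y'$. Consequently,
$$E:=\partial_\pi\log f\,\big|_S=\rho_-+H,\qquad H=(\theta\Delta)'+2qB\,\theta\Delta .$$

Write $\Psi(S,\pi)=f^2$, so that $\Theta=\Psi_S$ and $\Psi_\pi=2E\Psi$. At fixed $f$,
$$\partial_\pi\Theta=\Psi_{S\pi}-\frac{\Psi_{SS}\Psi_\pi}{\Psi_S}=\frac{2fE'}{x+y}+E\,\big(2\Theta-f\,\partial_f\Theta\big).$$
The last parenthesis is nonnegative by Lemma B.1. To prove (8), it remains to show that $\rho_-'\ge By^2$, $H\ge0$ and $H'\ge0$.

**Step 3: the relative shift.** We have
$$\frac1{2\rho_+}=\Big(\frac1x+\eta_i\Big)\Big(\frac1x+\eta_j\Big),\qquad \frac1{2\rho_-}=\Big(\frac1y-\eta_i\Big)\Big(\frac1y-\eta_j\Big).$$
By (4), $1/y-\eta_i\ge1/x+\eta_j$, and likewise with $i$ and $j$ exchanged. Thus $\Delta'=\rho_+-\rho_-\ge0$.

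Next, $\rho_\pm'=k_\pm\rho_\pm$, where
$$k_+=A\Big(\frac1{1+\eta_ix}+\frac1{1+\eta_jx}\Big),\qquad k_-=B\Big(\frac1{1-\eta_iy}+\frac1{1-\eta_jy}\Big).$$
Since $k_-\ge2B$ and $\rho_-\ge y^2/2$, we get $\rho_-'\ge By^2$. Squaring gives
$$k_+^2=Q(x)\big(4+2(\eta_i-\eta_j)^2\rho_+\big),\qquad k_-^2=Q(-y)\big(4+2(\eta_i-\eta_j)^2\rho_-\big).$$
As $Q(x)\ge1\ge Q(-y)$, it follows that $k_+\ge\max(2,k_-)$. Hence $\Delta''\ge k_+\Delta'\ge2\Delta'$, which we integrate from $-\infty$.

Convexity of the reciprocal also gives $k_+\ge4A/(2+x)$. By (4), $1/q=1+x/y\ge2+x$, so $k_+\ge4qA$. In summary,
$$0\le2\Delta\le\Delta',\qquad \Delta''\ge4qA\,\Delta' . \tag{9}$$

**Step 4: bounds on $\theta$.** Define
$$\lambda=\frac12\sum_\ell\frac{\eta_\ell x}{1+\eta_\ell x},\qquad \mu=\frac12\sum_\ell\frac{\eta_\ell y}{1-\eta_\ell y}.$$
Then $A'=\lambda A^2$ and $B'=-\mu B^2$. We have $2\lambda\le x$. By (4), we also have $2\mu\le y/(1-y)\le x$ and $x\le x/y-1$. Hence
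$$\lambda,\ \mu\ \le\ \frac{p-q}{2q}. \tag{10}$$
Let $g_+=x''/x'=A(1+\lambda)$ and $g_-=y''/y'=B(1-\mu)$. Then
$$\Omega:=-\frac{\theta'}{\theta}=\frac{y'(g_+-g_-)}{S'}=\frac{qB\,(g_+-g_-)}{f}\ \ge0 .$$

We use the two identities
$$A-B=2f-(p-q)(A+B),\qquad f=(p-q)(A+B)+(qA-pB).$$
The second, with (4), gives $(p-q)(A+B)\le f$. Since $q\le\frac12$, the first identity and (10) give
$$g_+-g_-\le2f+(p-q)(A+B)\Big(\frac1{2q}-1\Big)\le f\Big(1+\frac1{2q}\Big).$$
Therefore
$$0\le\Omega\le B\big(q+\tfrac12\big). \tag{11}$$

Differentiating $g_\pm$ gives
$$g_+'=g_+^2-A^2-\frac12\sum_\ell\Big(\frac{\eta_\ell A}{1/x+\eta_\ell}\Big)^2,\qquad g_-'=g_-^2-B^2-\frac12\sum_\ell\Big(\frac{\eta_\ell B}{1/y-\eta_\ell}\Big)^2 .$$
By (4),
$$\frac{1/x+\eta_\ell}{1/y-\eta_\ell}\le\frac xy\le\frac AB .$$
Comparing term by term, we obtain $g_+'-g_-'\le g_+^2-g_-^2$. Since $S''/S'=g_++\Omega$,
$$\Omega'=\Omega(g_--g_+-\Omega)+\frac{y'}{S'}(g_+'-g_-')\le2\Omega g_--\Omega^2 .$$
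Using $g_-\le B\le1$, $p\ge\frac12$ and (4), we conclude that
$$\Omega'-\Omega^2\le2\Omega(B-\Omega)\le\tfrac12B^2\le pB\le qA. \tag{12}$$

**Step 5: the signs of $H$ and $H'$.** We have $H/\theta=\Delta'-(\Omega-2qB)\Delta$. This is nonnegative by (9), because $\Omega\le1$.

For the derivative, use $\theta''/\theta=\Omega^2-\Omega'$ and $q'/q=-p(A-B)$. These give
$$\frac{H'}\theta=\Delta''-2(\Omega-qB)\Delta'-\Big[\Omega'-\Omega^2+2qB\big(p(A-B)+\mu B+\Omega\big)\Big]\Delta .$$
By (11) and (4), $2(\Omega-qB)\le B\le qA/p$. By (10), (11) and (4),
$$2qB\big(p(A-B)+\mu B+\Omega\big)\le B\Big[2pqA+B\big(p-2q(p-q)\big)\Big]\le(2p+1)\,qA .$$
Together with (12), this bounds the bracket multiplying $\Delta$ by $(2p+2)qA$. Now (9) gives
$$\frac{H'}\theta\ \ge\ qA\,\Delta'\Big(3-p-\frac1p\Big)\ \ge\ 0,$$
because $p+1/p\le5/2$ on $[\frac12,1]$. This proves (8). ∎

## D. Orthogonal Initialization

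### D.1 Proof of Theorem 5.4

Fix a mode with singular value $s$. Let $\varphi_\eta$ be its output at time $t$. By continuity, $\varphi_\eta$ ranges over a compact subset of $(0,s)$ as $\eta$ ranges over $\mathcal A$. For $\zeta\prec\eta$, equation (2) gives
$$\int_{\varphi_\eta}^{\varphi_\zeta}\frac{df}{(s-f)\Theta_\zeta(f)}=\int_0^{\varphi_\eta}\frac{\Theta_\zeta(f)-\Theta_\eta(f)}{(s-f)\,\Theta_\eta(f)\,\Theta_\zeta(f)}\,df .$$
By Theorem 5.3, the right side is at least a positive constant times $\|\eta\|^2-\|\zeta\|^2$. The integrand on the left is positive and uniformly bounded. Hence $\varphi_\zeta-\varphi_\eta$ has a lower bound of the same form, and so does $(s-\varphi_\eta)^2-(s-\varphi_\zeta)^2$.

Sum over the modes with weights $\kappa_i/2$. Finally, (5) follows from $\|\eta\|^2-\|\bar\eta\|^2=\|\eta-\bar\eta\|^2$. ∎

### D.2 Proof of Corollary 5.5

Let $\varepsilon=N^{-1}+\|F(0)\|$. We may assume that $\varepsilon$ is small, since $\mathcal A$ is bounded. Change bases so that the hidden layers start at $I$. All updates then take place in a $(d+k)$-dimensional subspace that contains the rows of $W_1(0)$ and the columns of $W_L(0)$. We may therefore take $h=d+k$.

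Project the columns of $W_L(0)$ onto $\ker W_1(0)$ and take the polar factor. This gives a centered initialization within distance $2\|F(0)\|$ of the given one. Let $\mathcal L_\eta$ be its gradient-flow loss at time $t$. Let $\widehat{\mathcal L}_\eta$ be the final loss of gradient descent from the given initialization.

The iterates and their $\eta$-derivatives form the Euler scheme for the flow and its variational equation. This system is polynomial and has a fixed dimension. Its centered solutions are bounded on $[0,t]$, uniformly over $\mathcal A$. The standard Euler error bound with perturbed initial data gives
$$\|\widehat{\mathcal L}-\mathcal L\|_{C^1(\mathcal A)}\le C\varepsilon.$$
Letting $N\to\infty$ also proves the convergence claimed after Definition 3.1.

By (5) and the optimality of $\eta^*$,
$$c\|\eta^*-\bar\eta\|^2\le(\mathcal L-\widehat{\mathcal L})_{\eta^*}-(\mathcal L-\widehat{\mathcal L})_{\bar\eta}\le C\varepsilon\|\eta^*-\bar\eta\| .$$
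The probability bound is Markov's inequality. ∎

### D.3 Proof of Theorem 5.6

Up to a constant, the training loss is $\frac12\|F-\widehat M\|_F^2$, where $\widehat M=M+\Xi$. The entries of $\Xi$ are independent $\mathcal N(0,\sigma^2/n)$ variables. In probability, $\|\Xi\|_F^2\to\nu$ and $\|\Xi\|=O(d^{-1/2}+k^{-1/2})\to0$.

For a continuous function $g$ with $g(0)=0$, let $g[\cdot]$ apply $g$ to the singular values of a matrix. By Proposition 5.1, $F(t)=g[\widehat M]$, where $g(s)$ is the output at time $t$ of a mode with target $s$. Since $\Theta_\eta(f)=1+O(f)$,
$$\psi(s):=g(s)-(1-e^{-t})s=O(s^2)\qquad(s\to0).$$

Let $\widehat M_r$ be a best rank-$r$ approximation of $\widehat M$. The discarded singular values are at most $\|\Xi\|$, and their squares sum to at most $\|\Xi\|_F^2$. Thus
$$\|\psi[\widehat M]-\psi[\widehat M_r]\|_F=O(\|\Xi\|\,\|\Xi\|_F)\to0.$$
Also $\|\widehat M_r-M\|\le2\|\Xi\|$. In common orthonormal bases, these two matrices are supported on one $2r\times2r$ block. The map $\psi[\cdot]$ is uniformly continuous on bounded sets of such matrices, as one sees by approximating $\psi$ with odd polynomials. Therefore, in Frobenius norm,
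$$F(t)-M=(g[M]-M)+(1-e^{-t})\,\Xi+o(1).$$
The first term has bounded nuclear norm, so its inner product with $\Xi$ tends to $0$. This proves the formula for $R_\eta$.

Arbitrary nonzero rates reduce to $\mathcal A$ by rescaling time. By Theorem 5.4, $R_\eta(t)>R_{\bar\eta}(t)$ for $\eta\ne\bar\eta$ and $t>0$. The function $R_{\bar\eta}$ has negative derivative at $0$. Since $\Theta\ge1$, it equals $\nu/2-\nu e^{-t}+O(e^{-2t})$ for large $t$, and so approaches its limit from below. Its minimum is therefore attained at a finite positive time. ∎

### D.4 Proof of Theorem 5.7

Write $u=\Sigma\beta$, and use the time $\tau=st$. The dynamics are gradient ascent on
$$G=u^\top F-\frac{F^\top\Sigma F}{2s}=\frac1s\Big(\tfrac12M^\top\Sigma M-\mathcal L\Big).$$
Note that $\mathcal L(0)\asymp s^2$ and $G\le\|F\|$.

**Part 1.** The overlap $u^\top F(0)$ has second moment $1/h$. A perturbation of $W_L(0)$ that tends to $0$ in probability makes the overlap vanish. After this perturbation, gradient ascent on $u^\top F$ is the signal flow (1), acting in one plane as in Appendix B.1.

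On sets of weights with bounded operator norms, the omitted term changes the vector field by $O(1/s)$. The Lipschitz constants in operator norm do not depend on the dimensions. Gronwall's inequality gives $G(\tau)\to f_\eta(\tau)$ for every $\tau<T_\eta$, which proves part 1.

**Part 2.** Suppose that exactly $m\ge3$ rates are positive, and let $\eta_i$ be the first of them. Complete $W_1(0)$ and $W_L(0)$ to $h\times h$ orthogonal matrices. The added rows and columns receive no gradient.

The identities (6) hold for these matrices, by the same proof. Now $a_0$ is the residual $\Sigma(M-F)/s$, padded with zeros, and $b_L=\mathbf e$ is a fixed unit vector. The matrix $X_L$ has the form $w\mathbf e^\top+\mathbf ew^\top$. Apart from zeros, its eigenvalues are $x\ge0\ge-y$. When $X_L\neq0$, the squared components of $\mathbf e$ along the corresponding eigenvectors are $x/(x+y)$ and $y/(x+y)$.

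All $X_\ell$ have the same spectrum, so (6) gives $\eta_\ell y\le1$ for every $\ell$. In particular, $y\le L$. It follows that
$$\|F\|^2\le\mathbf e^\top P(X_L)\mathbf e\le(1+x)^m,\qquad \|b_i\|^2=\mathbf e^\top P_{>i}(X_L)\mathbf e\ge\frac{x}{x+L}P_{>i}(x).$$
The polynomial $P_{>i}$ has degree $m-1$. Hence $\|b_i\|^2\ge cG^{2-2/m}$ whenever $G\ge G_0$, with $c$ and $G_0$ depending only on $\eta$.

The layers before layer $i$ remain orthogonal, so $\|a_{i-1}\|^2=\|a_0\|^2\ge2\kappa\mathcal L/s^2$. As long as $G\ge G_0$ and $\mathcal L\ge\varepsilon s^2$, we obtain
$$\dot G\ge\eta_i\|a_{i-1}\|^2\|b_i\|^2\ge c_\varepsilon G^{2-2/m}.$$
The exponent exceeds $1$. Once $G\ge K\ge G_0$, the loss therefore reaches $\varepsilon s^2$ within a further time $C_\varepsilon K^{2/m-1}$.

The same estimate for the signal flow, where $\|a_0\|=1$, shows that $T_\eta<\infty$. By part 1, $G$ exceeds any fixed $K$ before time $T_\eta$ with probability tending to one. Let $K\to\infty$ and then $\varepsilon\to0$, using that the loss is nonincreasing. This proves part 2.

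The final assertion follows from Theorem 5.3, the definition of $T_\eta$, and the identity $\tau=\int_0^{f_\eta(\tau)}df/\Theta_\eta(f)$. ∎

### D.5 Proof of Proposition 7.1

Let $U=\frac1L\sum_\ell\|V_\ell\|^2$. Almost everywhere, $\frac d{d\tau}\|V_\ell\|^2\le2\eta_\ell\prod_j\|V_j\|$. The AM–GM inequality gives $\dot U\le\frac2LU^{L/2}$. Since $U(0)=1$, no blow-up occurs before time $L/(L-2)$.

For constant rates, (3) gives $\frac d{d\tau}\int_{-y}^xP^{-1/2}\,d\xi=2$. Since $y<1$,
$$T_{\bar\eta}\le\frac12\int_{-1}^\infty\Big(1+\frac\xi L\Big)^{-L/2}d\xi=\frac L{L-2}\Big(1+\frac1{L-1}\Big)^{(L-2)/2}\le\frac{\sqrt e\,L}{L-2}.$$
∎

## E. Gaussian and Other Initializations

Let $\phi(\tau)$ be the output under gradient ascent on $f=W_1\cdots W_L$ with rates $\eta$. Training follows this trajectory with $d\tau/dt=s-\phi(\tau)$. Define $a_\ell$, $b_\ell$ and $C_{ij}$ as in Appendix B, now with $a_0=b_L=1$. Write $\eta_{<j}=\sum_{\ell<j}\eta_\ell$ and $\eta_{>j}=\sum_{\ell>j}\eta_\ell$. Limits in $h$ are in probability and uniform in $\eta$.

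### E.1 The Short-time Loss

**Lemma E.1.** For $t$ in a fixed interval $[0,t_0]$,
$$\mathcal L_\eta(t)=\tfrac12s^2e^{-2t}-\tfrac23s^4\,\Gamma(\eta)\,t^3+O(t^4)+o_h(1).$$
The implied constant does not depend on $h$ or $\eta$, and
$$\Gamma(\eta)=\sum_\ell\eta_\ell\big(\eta_{<\ell}^2+\eta_{>\ell}^2\big)+\sum_{1<j<L}\omega_j\,\eta_{<j}\eta_{>j}\,(\eta_{<j}+\eta_{>j}).$$

*Proof.* Write $\overline{\operatorname{tr}}=\frac1h\operatorname{tr}$. We use two consequences of asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006). Let $H_1,H_2$ be independent symmetric matrices with bounded norms and $\overline{\operatorname{tr}}H_i\to1$. Suppose that one of them has a law invariant under orthogonal conjugation. Then
$$\overline{\operatorname{tr}}(H_1H_2)\to1,\qquad \overline{\operatorname{tr}}\big((H_1H_2)^2\big)-\overline{\operatorname{tr}}H_1^2-\overline{\operatorname{tr}}H_2^2\to-1 .$$
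By induction, the variances $\omega_j$ add along a product of layers, as in Pennington et al. (2017). For $i\le i'<\ell$, write $C_{i\ell}$ as an independent factor times $C_{i'\ell}$. The first formula, after rescaling, then gives
$$\overline{\operatorname{tr}}\big(C_{i\ell}^\top C_{i\ell}\,C_{i'\ell}^\top C_{i'\ell}\big)\to1+\sum_{i'<j<\ell}\omega_j . \tag{13}$$

At initialization, all $\|a_\ell\|$ with $\ell<L$ and all $\|b_\ell\|$ with $\ell>0$ tend to $1$. Call a scalar *mixed* if it has the form $W_1HW_L$, where $H$ is a product of hidden layers and their transposes. Every mixed scalar tends to $0$, because $W_L$ has an independent uniform direction. Using (7), we obtain
$$\phi(0)\to0,\qquad\dot\phi(0)\to1,\qquad\ddot\phi(0)\to0.$$

Differentiating once more gives
$$\dddot\phi=2\nabla^3f[\dot W,\dot W,\dot W]+4\sum_\ell\eta_\ell\big\|\dot a_{\ell-1}b_\ell^\top+a_{\ell-1}\dot b_\ell^\top\big\|_F^2 ,$$
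where
$$\dot a_{\ell-1}=\sum_{i<\ell}\eta_i\|a_{i-1}\|^2\,C_{i\ell}^\top C_{i\ell}\,b_{\ell-1}.$$
Every term of the third differential contains a mixed factor $b_i^\top C_{ij}a_{j-1}$. The cross terms in the squared norms also contain mixed factors. All of these terms tend to $0$.

The vector $b_{\ell-1}$ has a uniform direction independent of the matrices $C_{i\ell}$. By (13), and by the same argument with the layers reversed,
$$\|\dot a_{\ell-1}\|^2\to\eta_{<\ell}^2+\sum_{1<j<\ell}\omega_j\eta_{<j}^2,\qquad \|\dot b_\ell\|^2\to\eta_{>\ell}^2+\sum_{\ell<j<L}\omega_j\eta_{>j}^2 .$$
Summing over $\ell$ gives $\dddot\phi(0)\to4\Gamma(\eta)$.

The operator norms of the weights stay bounded on a fixed time interval. The fourth derivative of $\phi$ is a fixed finite sum of products of weights and their transposes, so it is bounded there. Thus
$$\phi(\tau)=\tau+\tfrac23\Gamma(\eta)\tau^3+O(\tau^4)+o_h(1). \tag{14}$$
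The time change satisfies $\tau(t)=s(1-e^{-t})+O(t^4)+o_h(1)$. Substituting into $\frac12(s-\phi)^2$ proves the lemma. ∎

### E.2 Proof of Theorem 5.9

**Part 1, necessity.** The first sum in $\Gamma$ equals
$$\sum_{i\ne j}\eta_i^2\eta_j+4\sum_{i<j<\ell}\eta_i\eta_j\eta_\ell.$$
It is symmetric, so its derivative at $\bar\eta$ vanishes in the direction $\eta^\circ-\bar\eta$.

For $1<j<L$, put $a=(j-1)/L$ and $b=(L-j)/L$. The derivative of the coefficient of $\omega_j$ in the same direction is
$$\tfrac12(a^2+4ab+b^2)-3ab(a+b)=\tfrac12(a-b)^2+\frac{3ab}L>0 .$$
If some $\omega_j>0$, there is therefore an allocation $\eta$ with $\Gamma(\eta)>\Gamma(\bar\eta)$. Fix a sufficiently small $t>0$. By Lemma E.1, this allocation improves on $\bar\eta$ by at least $ct^3$, with probability tending to one.

**Part 1, sufficiency.** By invariance, we can write $W_j(0)=O_jH_j$ for $1<j<L$. Here $O_j$ is a Haar orthogonal matrix, and $H_j\succeq0$ is independent of $O_j$ and invariant under conjugation. If $\omega_j=0$, then
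$$\overline{\operatorname{tr}}(H_j-I)^2\le\overline{\operatorname{tr}}(H_j^2-I)^2\to0.$$

Consider training from the hidden layers $O_j$ and the normalized outer layers. The forward and backward vectors in each hidden space stay in the plane spanned by their initial values. The matrices $O_j$ map these planes to one another. The planes are independent of the $H_j$, so $H_j-I$ tends to $0$ on the corresponding plane.

Now add the constant matrix $O_j(H_j-I)$ to layer $j$ along this trajectory. Every forward and backward vector changes by $o_h(1)$. The resulting curve therefore solves the training equations up to $o_h(1)$ in operator norm, and it starts within $o_h(1)$ of the given initialization. By Gronwall's inequality and Appendix D.2, the loss converges to the centered loss. Theorem 5.4 finishes the proof.

**Part 2.** When all $\omega_j=1$,
$$\Gamma(\eta)=\sum_\ell\big[\eta_{<\ell}^2(1-\eta_{<\ell})+\eta_{>\ell}^2(1-\eta_{>\ell})\big]=\sum_{\ell=2}^L\eta_{<\ell}(1-\eta_{<\ell}).$$
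Hence
$$\Gamma(\eta^\circ)-\Gamma(\eta)=\sum_{\ell=2}^L\big(\eta_{<\ell}-\tfrac12\big)^2\ge\tfrac14\|\eta-\eta^\circ\|^2 .$$
Comparing an optimal allocation with $\eta^\circ$ in Lemma E.1 gives the claim.

**Part 3.** We adapt the margin and alignment arguments of Lyu and Li (2020) and Ji and Telgarsky (2019). By (14), with probability tending to one there is $\tau_0>0$ such that $\phi(\tau_0)>0$ for all $\eta\in\mathcal A$. Fix such an initialization. Write $f=\phi$ and $\Theta_\eta=\dot\phi$, and consider $\tau\ge\tau_0$.

Let $S=2\int_0^\tau f$. Then $\|W_\ell\|_F^2=\|W_\ell(0)\|_F^2+\eta_\ell S$. Let $\Lambda(S)$ be the product of these $L$ quantities. We have $f=\langle W_\ell,\nabla_\ell f\rangle$ and $\|\nabla_\ell f\|_F^2\le\Lambda/\|W_\ell\|_F^2$. Therefore
$$f^2\,\frac{\Lambda_S}{\Lambda}\le\Theta_\eta=\frac{d(f^2)}{dS}\le\Lambda_S .$$
The ratio $\varrho=f^2/\Lambda\le1$ is thus nondecreasing. By compactness of $\mathcal A$, it is bounded below by a constant $\varrho_0>0$.

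The output is unbounded. Otherwise the flow would exist for all time and $S$ would tend to infinity, contradicting $f^2\ge\varrho_0\Lambda$. Since $f^2\le\Lambda$, we have $S\to\infty$ uniformly in $\eta$ as $f\to\infty$. Using $\Lambda_S\le L\Lambda/S$, we obtain
$$\frac{\Theta_\eta}{f^{2-2/L}}\le\varrho^{-1}\Big(L\prod_\ell\eta_\ell^{1/L}+o(1)\Big),\qquad \frac{\Theta_{\bar\eta}}{f^{2-2/L}}\ge\varrho\,(1-o(1)), \tag{15}$$
where $\varrho$ is evaluated along the respective trajectory.

On each set $\{\min_\ell\eta_\ell\ge\delta\}$, we claim that $\varrho\to1$ uniformly. The matrices $W_\ell^\top W_\ell/\eta_\ell-W_{\ell+1}W_{\ell+1}^\top/\eta_{\ell+1}$ are conserved. Every limit $(\widehat W_\ell)$ of the Frobenius-normalized layers therefore satisfies $\widehat W_\ell^\top\widehat W_\ell=\widehat W_{\ell+1}\widehat W_{\ell+1}^\top$. Its squared output is $(\widehat W_1\widehat W_1^\top)^L=1$, which proves the claim.

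Outside this set, the first bound in (15) is eventually below $\frac12$, provided that $\delta$ is small. On the set, we apply the strict AM–GM inequality. We obtain $c>0$ and $s_0>\max_\eta\phi(\tau_0)$ such that
$$\Theta_\eta(f)\le(1-c)\,\Theta_{\bar\eta}(f)\qquad\text{for all }f\ge s_0\text{ and }\|\eta-\bar\eta\|\ge\varepsilon .$$

Let $s>s_0$, and define
$$\mathcal I(\varphi)=\int_{s_0}^\varphi\frac{df}{(s-f)\,\Theta_{\bar\eta}(f)}.$$
Equal rates reach the output $\varphi$ at training time $\mathcal I(\varphi)+O(1)$. Every allocation with $\|\eta-\bar\eta\|\ge\varepsilon$ needs time at least $\mathcal I(\varphi)/(1-c)$. Since $\mathcal I(\varphi)\to\infty$ as $\varphi\uparrow s$, all such allocations have a larger loss than $\bar\eta$ once $t$ is sufficiently large. ∎
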